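\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assump}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}

\title{Refit Balancing: The Minimax Rate of Causal Estimation\\ with Black-Box Learners of Given Bias and Variance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Weights for observational causal inference are often produced by a black-box classifier, and their error is then bounded through the classifier's regret. Regret adds together squared bias and variance. We determine what each of the two costs when the learner can be refit. Averaging fits from $J$ disjoint folds reduces the stochastic error of a bounded learner to order $J^{-1/2}$. We show that also \emph{balancing the differences between fits} reduces its effect on a causal estimate to order $J^{-1}$, for any type of treatment and without using outcomes. The learner need not be consistent, stable or linear. For arbitrary collections of weight and outcome learners with given training sizes, biases and variances, the resulting estimator is minimax optimal up to logarithmic factors, among all procedures that may call the learners on any real or synthetic data. As a consequence, if two bounded learners are known only to have bias $m^{-\alpha}$ at each training size $m$, then root-$n$ estimation is possible if and only if $\alpha\ge(\sqrt3-1)/2$. Double machine learning with averaged fits requires $\alpha\ge1/2$.
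\end{abstract}

\section{Introduction}

An observational study can be made to resemble a randomized trial by weighting each unit so that treatment becomes independent of covariates. \citet{arbour} observed that these weights can be learned, for any type of treatment, by training a classifier to separate the observed data from data with permuted treatments. Their method, permutation weighting, fits the classifier many times and averages the results. They bound the causal error by the square root of the classifier's regret.

Double machine learning has a guarantee of the same kind: its error is at most $n^{-1/2}$ plus the product of the errors of a weight learner and an outcome learner \citep{dml}. If the analyst has one fitted function of each kind, this product cannot be improved \citep{bkw,jin}.

An analyst who runs permutation weighting has more than a fitted function. She has the algorithm, and by running it again she can see part of its error. For particular algorithms, such as series and nearest neighbor estimators, variance is known to matter much less than bias \citep{newey,mcclean}. Those arguments use the covariance structure of the algorithm, which is unknown for a black box. This leaves a basic question. Given only the bias and variance of a learner, how accurately can a causal effect be estimated, and is averaging the right way to combine its fits?

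We answer this question. Suppose that a bounded learner, trained on $m$ of the $n$ units, has bias $\beta$ and standard deviation $v$. Put
\begin{equation}\label{eq:scales}
\delta=v\sqrt{m/n},\qquad \sigma=\min\{\delta,\ m/n\}.
\end{equation}
Weights obtained by averaging over disjoint folds have error of order $\beta+\delta$. We show that the best possible causal error is $n^{-1/2}+\beta+\sigma$. If an outcome learner is also available, with parameters marked by primes, the best possible error is $n^{-1/2}+\Delta$, where
\begin{equation}\label{eq:rate}
\Delta=(\beta+\sigma)(\beta'+\sigma')+\min\{\sigma\delta',\ \delta\sigma'\}.
\end{equation}
The upper bounds hold up to constants and the lower bounds up to logarithmic factors.

The paper contributes the following.
\begin{enumerate}
\item \textbf{Refit balancing}, a procedure with no tuning parameter that uses the differences between fits as balance conditions. It replaces $\delta$ by $\sigma$ for every bounded learner and every outcome.
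\item The \textbf{minimax rate} for any collection of learners with given biases and variances. It is the smallest value of \eqref{eq:rate} over pairs in the collection. No form of resampling, stacking or combination across training sizes improves it by more than logarithms.
\item A \textbf{sharp threshold} for learners with bias $m^{-\alpha}$, shown in Table~\ref{tab:rates}.
\end{enumerate}

\begin{table}[ht]
\centering
\begin{tabular}{llcc}
\toprule
Learners & Method & Exponent $\varrho$ & Root-$n$ rate when\\
\midrule
Weights only & averaged fits & $\alpha/(1+2\alpha)$ & never\\
 & minimax & $\alpha/(1+\alpha)$ & $\alpha\ge1$\\
\midrule
Weights and outcome & averaged fits & $2\alpha/(1+2\alpha)$ & $\alpha\ge1/2$\\
 & minimax & $\alpha(4+3\alpha)/\{2(1+\alpha)^2\}$ & $\alpha\ge(\sqrt3-1)/2$\\
\bottomrule
\end{tabular}
\caption{Worst-case error $n^{-\min\{1/2,\varrho\}}$ for bounded learners with bias $m^{-\alpha}$, at the best training sizes.}
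\label{tab:rates}
\end{table}

Section~\ref{sec:problem} describes the setting and Section~\ref{sec:method} the method. Section~\ref{sec:properties} states the results, and Section~\ref{sec:prior} compares them with earlier work. The longer proofs are in the appendices.

\section{Problem Statement and Related Work}\label{sec:problem}

We observe $n$ independent copies of $(A,X,Y)$. The treatment $A$ and covariates $X$ take values in standard Borel spaces, and $Y=Y(A)$ is the realized potential outcome. Write $Z=(A,X)$, let $P$ be its law, and let $Q=P_A\otimes P_X$. The inner product and norm of $L_2(P)$ are $\ip\cdot\cdot$ and $\|\cdot\|$, and $|\cdot|$ is the Euclidean norm. Fix $B\ge2$. Constants $c,C>0$ depend only on $B$.

\begin{assump}[Ignorability]\label{a:ign}
$Y(a)$ is independent of $A$ given $X$, for every $a$.
\end{assump}
\begin{assump}[Overlap]\label{a:pos}
The stabilized weight $w=dQ/dP$ exists and $w\le B$.
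\end{assump}
\begin{assump}[Bounded outcome]\label{a:bdd}
$|Y|\le1$.
\end{assump}

With $\mu(z)=\E[Y\mid Z=z]$, the estimand is the mean outcome in the target trial,
\[
\theta=\int \E[Y(a)]\,dP_A(a)=\E_Q[\mu]=\E[w(Z)Y].
\]
Replacing $Y$ by $k(A)Y$ gives other weighted averages of the dose-response function, including arm means and kernel smooths.

\subsection{Balance}

The imbalance of a weight function $\hat w$ on a test function $h$ is
\[
\E_P[\hat wh]-\E_Q[h]=\ip{\hat w-w}{h}.
\]
Thus balancing $h$ removes the error of $\hat w$ in the direction $h$. Imbalance can be measured without knowing $w$. Call $(A,X,Y,A^\circ)$ a \emph{record} if it consists of one unit and the treatment $A^\circ$ of a second unit, so that $(A^\circ,X)\sim Q$. For a target function $f\in\{w,\mu\}$, define
\begin{equation}\label{eq:psi}
\Psi(h)=h(A^\circ,X)\quad\text{if }f=w,\qquad\qquad \Psi(h)=Yh(A,X)\quad\text{if }f=\mu .
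\end{equation}
In both cases $\hat f(Z)h(Z)-\Psi(h)$ has mean $\ip{\hat f-f}{h}$.

\subsection{Black-Box Learners}

\begin{definition}[Learner]
A learner of size $m$ is a measurable map from training sets of $m$ units to functions of $z$ with values in $[-B,B]$. A weight learner does not see outcomes. Let $F$ be the fit on $m$ independent units. The learner has \emph{parameters} $(m,\beta,v)$ for the target $f$ if
\[
\|\E F-f\|\le\beta,\qquad \E\|F-\E F\|^2\le v^2 .
\]
\end{definition}

We may always take $\beta\le2B$ and $v\le B$. The choice $v=B$ places no restriction on the variance. Permutation weighting with any classifier, clipped at $B$, is a weight learner. Under the least squares loss for density ratios \citep{kanamori}, its regret is $\|F-w\|^2$, whose expectation is squared bias plus variance.

The average of $n/m$ fits on disjoint folds has error of order $\beta+\delta$, and a doubly robust estimator built from two such averages has a remainder of order $(\beta+\delta)(\beta'+\delta')$. These orders are attained. For an example, take $F=f+(\beta+vS)u$, where $u$ is a fixed $\pm1$-valued function and $S$ is a fair sign computed from the training set.

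\begin{definition}[Black-box minimax risk]\label{def:minimax}
Let $\mathcal W$ and $\mathcal M$ be finite nonempty lists of triples $(m,\beta,v)$ with $m\le n$, $\beta\le2B$ and $v\le B$. An \emph{instance} consists of a distribution satisfying Assumptions~\ref{a:ign}--\ref{a:bdd}, a learner of $w$ for each triple in $\mathcal W$, and a learner of $\mu$ for each triple in $\mathcal M$, with those parameters.

A \emph{black-box estimator} knows the sample spaces, $B$ and the two lists, and sees the data. It may call the learners any finite number of times, adaptively, on training sets of its choice, and each call returns the whole fitted function. It has no other information about the learners. Define
\[
\mathcal R_n(\mathcal W,\mathcal M)=\inf_{\hat\theta}\ \sup_{\text{instances}}\ \{\E(\hat\theta-\theta)^2\}^{1/2}.
\]
\end{definition}

The training sets may overlap, repeat units, permute treatments or be wholly synthetic. A list can describe one algorithm at all training sizes, or many algorithms and hyperparameters. With one triple in each list and $v=v'=0$, this is the structure-agnostic model of \citet{bkw}.

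\section{Refit Balancing}\label{sec:method}

Refit balancing takes $3J$ independent fits $F_1,\dots,F_{3J}$ of one learner and $N$ further independent records. It has three steps.
\begin{enumerate}
\item Average the first $J$ fits: $f_0=J^{-1}\sum_{j\le J}F_j$.
\item Form balance functions from the others:
\[
d_j=\frac{F_{J+j}-F_{2J+j}}{2B},\qquad \phi=J^{-1/2}(d_1,\dots,d_J)^\top .
\]
\item Reduce the imbalance on $\phi$ in one pass over the records. Put $\eta=\min\{1/(4J),\,J/N\}$ and $\gamma_0=0$. With $Z_t$ and $\Psi_t$ taken from record $t$, let
\begin{equation}\label{eq:update}
\gamma_t=\gamma_{t-1}-\eta\{f_{t-1}(Z_t)\phi(Z_t)-\Psi_t(\phi)\},\qquad f_t=f_0+\gamma_t^\top\phi .
\end{equation}
Return $\tilde f=N^{-1}\sum_{t=0}^{N-1}f_t$.
\end{enumerate}

The idea is as follows. A direction in which the fits have variance much larger than $1/J$ shows up among $J$ differences, and step 3 removes the error in that direction. The directions that are missed have variance of order at most $1/J$, and step 1 divides this variance by $J$ again.

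To estimate $\theta$, split the sample into three parts of size $\lfloor n/3\rfloor$. For a learner of size $m\le n/18$, one part supplies $3J$ disjoint training sets and $N$ records, where $J=\lfloor n/(18m)\rfloor$ and $N=\lfloor n/12\rfloor$. Compute $\tilde w$ from the first part and $\tilde\mu$ from the second. On the third part, let $\mathbb P$ be the average over units, and let $\mathbb Q$ be the average over the permuted pairs $(A_i,X_j)$, $i\ne j$. Define
\begin{equation}\label{eq:estimators}
\hat\theta_{\rm W}=\mathbb P[\tilde wY],\qquad \hat\theta_1=\mathbb P[\tilde w(Y-\tilde\mu)]+\mathbb Q[\tilde\mu].
\end{equation}
Let $\hat\theta_{\rm DR}$ be the average of $\hat\theta_1$ over the three cyclic rotations of the parts. The weights $\tilde w$ do not depend on outcomes. They can be negative.

\section{Properties}\label{sec:properties}

\subsection{Estimation}

Refit balancing need not reduce the norm of the stochastic error. It makes that error nearly orthogonal to each fixed function, which is what a causal estimate requires. Let $\Sigma$ be the covariance operator of one fit. Then $\|\Sigma\|_{\rm op}\le\tr\Sigma\le v^2$.

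\begin{prop}[Error after balancing]\label{prop:balance}
For any learner with parameters $(m,\beta,v)$ and any $J,N\ge1$, we have $\tilde f-f=U+V$, where
\[
\E\|U\|^2\le2\beta^2,\qquad \E\|V\|^2\le 4v^2/J,
\]
and, for every fixed $h\in L_2(P)$,
\begin{equation}\label{eq:direction}
\E\ip hV^2\le\left(\min\left\{\frac{\|\Sigma\|_{\rm op}}J,\ \frac{8B^2}{J^2}\right\}+\frac{48B^2}N\right)\|h\|^2 .
\end{equation}
Moreover, $\E\|U\|_\infty^2\le8B^2+N\beta^2$ and $\E\|V\|_\infty^2\le12B^2$.
\end{prop}

The proof uses only that the fits are bounded, independent and identically distributed. It therefore also applies, conditionally, to fits that share one training sample and use independent permutations or seeds. In that case $\beta$ is the error of the infinite ensemble, and the bound on the Monte Carlo error falls from $J^{-1/2}$ to $J^{-1}+N^{-1/2}$.

\begin{prop}[Weighting]\label{prop:weights}
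Suppose that Assumptions~\ref{a:ign} and~\ref{a:pos} hold and $m\le n/18$. For every square-integrable outcome,
\[
\E(\hat\theta_{\rm W}-\theta)^2\le C\,\E[Y^2]\,(n^{-1}+\beta^2+\sigma^2).
\]
\end{prop}

So any bounded classifier whose weights have bias $O(n^{-1/2})$ at training size $\sqrt n$ gives the root-$n$ rate, even if its regret does not tend to zero. The same weights serve every outcome. For a scalar dose with bounded density, a bounded outcome and a smoothing kernel $k$ of bandwidth $b$, the bound for $k(A)Y$ is then $O(1/(nb))$, as in a randomized trial.

\begin{prop}[Doubly robust estimation]\label{prop:dr}
Suppose that Assumptions~\ref{a:ign}--\ref{a:bdd} hold and $m,m'\le n/18$. With $\Delta$ as in \eqref{eq:rate},
\[
\E(\hat\theta_{\rm DR}-\theta)^2\le C(n^{-1}+\Delta^2).
\]
If the distribution is fixed, $\sqrt n\,\Delta\to0$ and $\beta+\delta+\beta'+\delta'\to0$, then $\sqrt n(\hat\theta_{\rm DR}-\theta)$ converges in law to $N(0,\E\varphi^2)$, where
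\[
\varphi=w(Z)\{Y-\mu(Z)\}+\int\mu(A,x)\,dP_X(x)+\int\mu(a,X)\,dP_A(a)-2\theta .
\]
\end{prop}

The function $\varphi$ is the efficient influence function of $\theta$ \citep{kennedy}.

\subsection{Optimality}

The estimator $\hat\theta_{\rm DR}$ uses two learners and disjoint folds. Our main result is that additional learners and arbitrary further calls give essentially nothing more. For $p\in\mathcal W$ and $p'\in\mathcal M$, let $\Delta(p,p')$ be given by \eqref{eq:scales} and \eqref{eq:rate}.

\begin{thm}[Minimax rate]\label{thm:main}
For all $n\ge18$ and all lists $\mathcal W,\mathcal M$,
\[
c\left\{n^{-1/2}+(\log n)^{-16}\min_{p,p'}\Delta(p,p')\right\}
\ \le\ \mathcal R_n(\mathcal W,\mathcal M)\ \le\
C\left\{n^{-1/2}+\min_{p,p':\ m,m'\le n/18}\Delta(p,p')\right\}.
\]
The constants do not depend on the lengths of the lists.
\end{thm}

The upper bound is Proposition~\ref{prop:dr}. To treat the case with no outcome learner, take $\mathcal M=\{(1,1,0)\}$, a triple that the zero function always satisfies. Then $\Delta=\beta+\sigma$. Hence, up to logarithms, no estimator improves on the outcome-free weights of Proposition~\ref{prop:weights} at the best triple in $\mathcal W$, even if it uses the outcomes.

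The lower bound explains the terms of \eqref{eq:rate}. A kind of unit with frequency of order $1/n$ is likely to be absent from the data. Yet it occurs in a training set with probability of order $m/n$, so it can move the mean fit by $\sigma$. The variance constraint allows about $(\delta/\sigma)^2$ such unseen directions. When the two learners share $k$ of them, with random correlations, the inner product of their errors has size $\sigma\sigma'\sqrt k$. At the largest possible $k$ this is the last term of \eqref{eq:rate}.

It remains to defeat all pairs of learners in the same instance. We give each pair its own directions, and arrange that the data reveal these inner products only up to a common additive constant. That constant determines $\theta$.

\subsection{Choosing among training sizes}

Local rules that are not smoothed, such as a single nearest neighbor or a fully grown honest tree \citep{wager}, typically have a bias that falls polynomially and a variance that does not fall. The next result gives the exact value of this information.

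\begin{cor}\label{cor:power}
Fix $\alpha>0$ and let $\mathcal W=\mathcal M=\{(m,m^{-\alpha},B):1\le m\le n\}$. Then, up to logarithmic factors,
\[
\mathcal R_n\asymp n^{-\min\{1/2,\,\varrho\}},\qquad \varrho=\frac{\alpha(4+3\alpha)}{2(1+\alpha)^2}.
\]
In particular, $\mathcal R_n=O(n^{-1/2})$ if and only if $\alpha\ge(\sqrt3-1)/2$. Above this threshold, $\hat\theta_{\rm DR}$ is efficient at suitable training sizes. With no outcome learner, $\varrho$ is replaced by $\alpha/(1+\alpha)$.
\end{cor}

\begin{proof}
Write $m=n^x$ and $m'=n^y$, where by symmetry $x\le y\le1$. Here $\sigma=m/n$ and $\delta=B\sqrt{m/n}$. Expanding \eqref{eq:rate} and dropping the dominated terms $\sigma\beta'$ and $\sigma\sigma'$ gives $\Delta\asymp n^{-\min\{E_1,E_2,E_3\}}$, with
\[
E_1=\alpha(x+y),\qquad E_2=1+\alpha x-y,\qquad E_3=\tfrac32-x-\tfrac y2 .
\]
For all $x,y$,
\[
(2+\alpha)E_1+\alpha E_2+2\alpha(1+\alpha)E_3=\alpha(4+3\alpha).
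\]
The three coefficients sum to $2(1+\alpha)^2$, so $\min_iE_i\le\varrho$. All three exponents equal $\varrho$ at
\[
x=\frac{2+\alpha}{2(1+\alpha)^2},\qquad y=\frac1{1+\alpha},
\]
and $0<x<y<1$. The inequality $\varrho\ge1/2$ is equivalent to $2\alpha^2+2\alpha\ge1$. Theorem~\ref{thm:main} and Proposition~\ref{prop:dr} now give the claims. With no outcome learner, minimize $m^{-\alpha}+m/n$.
\end{proof}

Although the two learners are equally good, the optimal estimator trains them on samples of different orders. With equal sizes, \eqref{eq:rate} would require $\alpha\ge3/8$.

The theorem also says when refitting is useless. If bias and standard deviation are both $m^{-\alpha}$, the best value of $\Delta$ has order $n^{-2\alpha}$, which a single pair of fits already attains. All of the gain comes from learners whose variance exceeds their squared bias. Regret does not record this distinction.

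\section{Connections to Prior Work}\label{sec:prior}

\begin{itemize}
\item \emph{Fixed fits.} \citet{bkw} and \citet{jin} prove that the product of errors is optimal when the fits are given. Theorem~\ref{thm:main} reduces to that rate at $v=v'=0$, up to logarithms, and extends it to learners that can be refit. Like theirs, our lower bound hides the nuisance functions on many small cells, following \citet{robins}. For second-order corrections to given fits, see \citet{liu} and \citet{shi}.

\item \emph{Double cross-fitting.} Training the two nuisance functions on separate samples is due to \citet{newey}. \citet{mcclean} bound the remainder for general learners by the product of biases plus a covariance term. For H\"older smoothness $s$ in dimension $d$, where the bias exponent is $s/d$, they control that term for linear smoothers and reach efficiency when $s/d>1/4$. Corollary~\ref{cor:power} shows that this threshold cannot follow from bias and variance alone. Our estimator keeps the benefit of a favorable covariance. If $\|\Sigma\|_{\rm op}=O(1/m)$ for both learners, then \eqref{eq:direction} and the proof of Proposition~\ref{prop:dr} give the rate $n^{-1/2}+\beta\beta'$.

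\item \emph{Known model classes.} The closest result in spirit is that of \citet{gu}; see also \citet{gu2}. They obtain the optimal rate $n^{-1/2}+\delta^{\rm appr}+(\delta^{\rm stoc})^2$ when the treatment model cannot be estimated consistently. Their method optimizes over the outcome model class, and $\delta^{\rm stoc}$ is a local Rademacher radius of that class. Our change from $\sqrt{m/n}$ to $m/n$ is a similar squaring under different information: we have no class, only calls to an algorithm, and we assume a bound on its bias. Neither result implies the other.

\item \emph{Balancing weights.} Balance functions are usually chosen in advance \citep{zubizarreta,hirshberg}, or taken from fitted models \citep{han,jinzub}. Here they are draws of the learner's own noise.

\item \emph{Variance reduction.} Removing sampled directions and averaging the remainder is the idea behind Hutch++ \citep{meyer}, and is related to kernel quadrature \citep{bach}. The update \eqref{eq:update} is averaged stochastic gradient descent for least squares \citep{moulines}. Averaging undersmoothed fits over folds is studied by \citet{zhang}.
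\end{itemize}

\section{Conclusion}

When a learner can be refit, its bias and variance enter causal error at different orders, and averaging its fits can be polynomially suboptimal. Balancing the differences between fits attains the minimax rate for any collection of bounded learners, up to logarithms.

The results have limits. The best pair of learners is chosen from known bounds on bias and variance, and we do not treat its selection from data. The lower bound uses a treatment with many levels, and we have not optimized its logarithmic factor. It is a worst-case statement, so further knowledge of a learner can give better rates. We do not know the minimax rate for learners that are also uniformly stable.

\appendix

\section{Proofs of Propositions}

\begin{proof}[Proof of Proposition~\ref{prop:balance}]
Take $v\le B$. Let $K=J^{-1}\sum_jd_j\otimes d_j$, so that $Kh=\ip h\phi^\top\phi$. Since $|d_j|\le1$, we have $|\phi(z)|\le1$ and $0\preceq K\preceq I$. Also $\E[d_j\otimes d_j]=\Sigma/(2B^2)$.

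Put $\zeta_t(h)=\Psi_t(h)-f(Z_t)h(Z_t)$. This is linear in $h$ and has mean zero. Since $\E\Psi_t(h)^2\le B\|h\|^2$ and $|f|\le B$,
\[
\E\zeta_t(h)^2\le4B^2\|h\|^2 .
\]

\emph{Decomposition.} For a function $x$ and $s\in\{0,1\}$, consider the recursion
\begin{equation}\label{eq:rec}
e_t=x+\gamma_t^\top\phi,\qquad \gamma_0=0,\qquad
\gamma_t=\gamma_{t-1}-\eta\{e_{t-1}(Z_t)\phi(Z_t)-s\,\zeta_t(\phi)\}.
\end{equation}
Let $b=\E F-f$ and $\xi=f_0-\E F$. The errors $f_t-f$ obey \eqref{eq:rec} with $(x,s)=(b+\xi,1)$. Define $U$ and $V$ as $N^{-1}\sum_{t<N}e_t$ for $(x,s)=(b,0)$ and $(x,s)=(\xi,1)$, respectively. By linearity, $\tilde f-f=U+V$. Note that $\xi$ is centered, has covariance $\Sigma/J$, and is independent of $\phi$.

\emph{Norm bounds.} Let $\E_{t-1}$ denote expectation given the fits and the first $t-1$ records. Because $\gamma_{t-1}^\top\phi=e_{t-1}-x$,
\[
\E_{t-1}|\gamma_t|^2\le|\gamma_{t-1}|^2-2\eta\ip{e_{t-1}-x}{e_{t-1}}+2\eta^2\|e_{t-1}\|^2+8sB^2\eta^2\tr K .
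\]
Use $2\ip{e-x}e\ge\|e\|^2-\|x\|^2$ and $\eta\le1/4$, and sum. For $t\le N$ this gives
\begin{equation}\label{eq:energy}
\E|\gamma_t|^2+\frac\eta2\sum_{r<t}\E\|e_r\|^2\le t\eta\Lambda,\qquad \Lambda=\E\|x\|^2+4s\eta v^2 .
\end{equation}
Hence $N^{-1}\sum_{t<N}\E\|e_t\|^2\le2\Lambda$. Since $\|e_t\|_\infty\le2B+|\gamma_t|$, we also have $\E\|e_t\|_\infty^2\le8B^2+2N\eta\Lambda$. For $U$, $\Lambda\le\beta^2$. For $V$, $\Lambda\le2v^2/J$, and so $N\eta\Lambda\le2B^2$. Jensen's inequality gives the four norm bounds.

\emph{Noise from the records.} Now take $(x,s)=(\xi,1)$ and $\|h\|=1$. Put $T=I-\eta K$ and $R=N^{-1}\sum_{t<N}T^t$. Define the martingale differences
\[
\varepsilon_t(u)=\zeta_t(u)-\{e_{t-1}(Z_t)u(Z_t)-\ip{e_{t-1}}u\}.
\]
Then $e_t=Te_{t-1}+\eta\,\varepsilon_t(\phi)^\top\phi$. Let $h_r=\eta\sum_{t=r}^{N-1}T^{t-r}h$ and $u_r=Kh_r=(I-T^{N-r})h$. Unrolling the recursion gives
\begin{equation}\label{eq:unroll}
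\ip hV=\ip{Rh}\xi+\frac1N\sum_{r=1}^{N-1}\varepsilon_r(u_r).
\end{equation}
Here $\|u_r\|\le1$ and
\[
\|u_r\|_\infty^2\le|\ip{h_r}\phi|^2=\ip{h_r}{u_r}\le\eta N .
\]
Thus $\E\varepsilon_r(u_r)^2\le8B^2+2\eta N\,\E\|e_{r-1}\|^2$. By \eqref{eq:energy}, the last term of \eqref{eq:unroll} has second moment at most $(8B^2+4\eta N\Lambda)/N\le16B^2/N$. It is uncorrelated with the first term.

\emph{Noise from the fits.} Let $d_0$ be an independent copy of $d_1$. Then
\begin{equation}\label{eq:fits}
\E\ip{Rh}\xi^2=\frac1J\,\E\ip{Rh}{\Sigma Rh}=\frac{2B^2}J\,\E\ip{d_0}{Rh}^2 .
\end{equation}
The middle expression is at most $\|\Sigma\|_{\rm op}/J$. For the other bound we leave one difference out. Define
\[
T_+=I-\frac\eta J\sum_{j=0}^Jd_j\otimes d_j,\qquad T_j=T_++\frac\eta J\,d_j\otimes d_j,\qquad R_j=\frac1N\sum_{t<N}T_j^t .
\]
These operators lie between $0$ and $I$, and $R_0=R$. Let $c_{jt}=\ip{d_j}{T_+^th}$. The identity $T_j^t-T_+^t=\sum_{r<t}T_j^{t-1-r}(T_j-T_+)T_+^r$ gives
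\[
|\ip{d_j}{T_j^th}|\le|c_{jt}|+\frac\eta J\sum_{r<N}|c_{jr}| .
\]
Averaging over $t$ and using $\eta N\le J$, we obtain $\ip{d_j}{R_jh}^2\le4N^{-1}\sum_{t<N}c_{jt}^2$. Therefore
\[
\sum_{j=0}^J\ip{d_j}{R_jh}^2\le\frac{4J}{\eta N}\sum_{t<N}\ip h{(I-T_+)T_+^{2t}h}\le\frac{4J}{\eta N}.
\]
The terms on the left have the same expectation, so $\E\ip{d_0}{Rh}^2\le4/(\eta N)$. Hence \eqref{eq:fits} is at most $8B^2/(J\eta N)\le8B^2(J^{-2}+4/N)$. Together with \eqref{eq:unroll}, this proves \eqref{eq:direction}.
\end{proof}

The estimators \eqref{eq:estimators} use $J\ge n/(36m)$ and $n/24\le N\le n$. For them, Proposition~\ref{prop:balance} gives
\begin{equation}\label{eq:summary}
\begin{gathered}
\E\|U\|^2\le2\beta^2,\qquad \E\|V\|^2\le C\delta^2,\qquad \E\ip hV^2\le C(\sigma^2+n^{-1})\|h\|^2,\\
\E\|U\|_\infty^2\le C(1+n\beta^2),\qquad \E\|V\|_\infty^2\le C .
\end{gathered}
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:weights}]
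Given $\tilde w$, the estimator has bias $\ip{U+V}\mu$ and variance at most $Cn^{-1}\|\tilde w\|_\infty^2\,\E Y^2$. Apply \eqref{eq:summary} and $\|\mu\|^2\le\E Y^2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:dr}]
Write $e=\tilde w-w=U+V$ and $g=\tilde\mu-\mu=U'+V'$. The pairs $(U,V)$ and $(U',V')$ are independent. We have
\begin{equation}\label{eq:expand}
\hat\theta_1-\theta=\big\{\mathbb P[w(Y-\mu)]+\mathbb Q[\mu]-\theta\big\}+\big\{\mathbb P[e(Y-\mu)-wg-eg]+\mathbb Q[g]\big\}.
\end{equation}
The first bracket is a centered $U$-statistic with a bounded kernel. By Hoeffding's decomposition, it equals $\mathbb P[\varphi]$ plus a term with second moment at most $C/n^2$.

Given $e$ and $g$, the second bracket has mean $-\ip eg$. Since $\E_Qg^2\le B\|g\|^2$, its variance is at most $Cn^{-1}(\|e\|^2+\|g\|^2+\|eg\|^2)$. Put $r^2=\beta^2+\delta^2+\beta'^2+\delta'^2$, which is at most $C$. From $eg=Vg+UV'+UU'$, independence and \eqref{eq:summary},
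\[
\E\|eg\|^2\le3\big\{\E\|V\|_\infty^2\,\E\|g\|^2+\E\|V'\|_\infty^2\,\E\|U\|^2+\E\|U\|_\infty^2\,\E\|U'\|^2\big\}\le C(r^2+n\beta^2\beta'^2).
\]
For the mean, condition on one factor and apply \eqref{eq:summary} to the other:
\begin{align*}
\E\ip U{U'}^2&\le C\beta^2\beta'^2, & \E\ip V{U'}^2&\le C(\sigma^2+n^{-1})\beta'^2,\\
\E\ip U{V'}^2&\le C(\sigma'^2+n^{-1})\beta^2, & \E\ip V{V'}^2&\le C\min\{(\sigma^2+n^{-1})\delta'^2,\ (\sigma'^2+n^{-1})\delta^2\}.
\end{align*}
So the second bracket of \eqref{eq:expand} has second moment at most $C(\Delta^2+r^2/n)$. Averaging the three rotations,
\[
\E\Big(\hat\theta_{\rm DR}-\theta-\frac1n\sum_{i=1}^n\varphi_i\Big)^2\le C\big(\Delta^2+r^2/n+n^{-2}\big).
\]
Both claims follow, because $\varphi$ is bounded and centered.
\end{proof}

\section{Proof of the Lower Bound in Theorem~\ref{thm:main}}

For the term $n^{-1/2}$, let $A$ be independent of $X$, let $X\in\{\pm1\}$ have mean $\pm1/(4\sqrt n)$, and let $Y=X$. In both cases the learners return the true functions $w=1$ and $\mu(a,x)=x$. Le Cam's two-point bound gives $\mathcal R_n\ge cn^{-1/2}$.

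Let $\Delta^*=\min\Delta(p,p')$, which is at most $C$. We may now assume that $n$ is larger than a constant depending on $B$, and that $\Delta^*\ge n^{-1/2}$. All $o(1)$ terms below are uniform in the lists.

\subsection{One block for each pair of learners}

For every triple, round each of $\beta,\sigma,\delta$ down to an element of $\{0\}\cup\{2^{-k}:0\le k\le\log_2n\}$. Call the rounded values the \emph{type} of the triple. Each original value is at most $2B$ times its rounded value plus $2/n$. So the minimum of \eqref{eq:rate} over pairs of types is at least $c\Delta^*$.

Index the weight types by $i\ge1$ and the outcome types by $j\ge1$. On each side add a type $0$ with $(\beta,\sigma,\delta)=(1,0,0)$, to which no learner is attached. Each side then has at most $M\le C\log^3n$ types.

Let $\Delta_0$ be the smaller of $1$ and one third of the minimum of \eqref{eq:rate} over $i,j\ge1$. Since rounded values are at most $1$, \eqref{eq:rate} is at most $3(\beta_i+\sigma_i)$ and at most $3(\beta'_j+\sigma'_j)$. Thus
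\begin{equation}\label{eq:delta0}
c\Delta^*\le\Delta_0\le\min\{\beta_i+\sigma_i,\ \beta'_j+\sigma'_j\}\qquad\text{for all }i,j\ge0 .
\end{equation}
To each pair $i,j\ge0$ we attach its own \emph{block} of $k=k_{ij}$ indices, and amplitudes $s=s_{ij}$ and $s'=s'_{ij}$, such that
\begin{equation}\label{eq:block}
ss'\sqrt k=\Delta_0 .
\end{equation}
\begin{itemize}
\item[(a)] If $(\beta_i+\sigma_i)(\beta'_j+\sigma'_j)\ge\Delta_0$, take $k=1$, $s\le\beta_i+\sigma_i$ and $s'\le\beta'_j+\sigma'_j$. By \eqref{eq:delta0}, this case covers $i=0$ and $j=0$.
\item[(b)] Otherwise $\min\{\sigma_i\delta'_j,\delta_i\sigma'_j\}\ge2\Delta_0$. Take $k=\lfloor\min\{\delta_i/\sigma_i,\delta'_j/\sigma'_j\}^2\rfloor\ge1$. Then $\sigma_i\sigma'_j\sqrt k\ge\Delta_0$, so we can take $s\le\sigma_i$ and $s'\le\sigma'_j$.
\end{itemize}
In both cases,
\begin{equation}\label{eq:counts}
k\sigma_i^2\le\delta_i^2,\qquad ks^2\le4,\qquad k\le4B^2n/m\ \text{ for every triple of type $i$ and size $m$},
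\end{equation}
and likewise on the outcome side. The last inequality uses that $(\delta/\sigma)^2=\max\{1,v^2n/m\}$ before rounding. Set
\[
q=\frac1{100B^2M^2},\qquad \tau=\frac q{100},\qquad \epsilon=\frac\tau{10\sqrt{\log n}} .
\]

\subsection{The distribution}

For each index $l$, draw $r_l$ independently from the density $\cos^2(\pi r/2)$ on $[-1,1]$. In a Euclidean space, give each index its own plane, orthogonal to the other planes. In that plane choose unit vectors $u_l,u'_l$ with inner product $r_l$. Define
\[
x_i=\epsilon\sum_js_{ij}\sum_{l\in\text{block}(i,j)}u_l,\qquad
y_j=\epsilon\sum_is'_{ij}\sum_{l\in\text{block}(i,j)}u'_l .
\]
The inner products among the $x_i$ do not depend on $r=(r_l)$, nor do those among the $y_j$. These vectors have norm at most $2\epsilon\sqrt M$. By \eqref{eq:block},
\begin{equation}\label{eq:rho}
\rho_{ij}:=x_i^\top y_j=\epsilon^2\Delta_0\,k_{ij}^{-1/2}\sum_{l\in\text{block}(i,j)}r_l .
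\end{equation}
Write $\rho=\rho_{00}$, so that $|\rho|\le\epsilon^2\Delta_0$.

Let $D=n^3$. For each \emph{cell} $t\in\mathbb Z_D$, draw an independent standard Gaussian vector $\mathbf g_t$. A vector $x$ defines the \emph{field} $G_x(t)=x^\top\mathbf g_t$. Put $G=-G_{x_0}$ and $\Gamma=-G_{y_0}$. Let $\chi(u)=1/(1+\bar u)$, where $\bar u$ is $u$ clipped to $[-1/4,1/4]$, and let
\[
\lambda(u)=-\chi'(u)/\chi(u)=\mathbf 1\{|u|<1/4\}/(1+u).
\]
The numbers $\bar\kappa=\E\chi(G(t))$ and $\bar\lambda=\E\lambda(G(t))\ge1/2$ do not depend on $r$. Let $\kappa=D^{-1}\sum_t\chi(G(t))$.

Let $\mathcal E$ be the event that the following two statements hold.
\begin{itemize}
\item $\|G_x\|_\infty\le5\sqrt{\log n}\,|x|$ for every $x$ among the vectors $u_l,u'_l,x_i,y_j$.
\item The averages over cells of $\chi(G)$, $\lambda(G)$ and $\Gamma$ are within $1/n$ of their expectations.
\end{itemize}
There are at most $CnM^2$ such vectors. A Gaussian union bound and Chebyshev's inequality give $\Pr(\mathcal E)=1-o(1)$. On $\mathcal E$, the fields of all $x_i$ and $y_j$ are bounded by $\tau\sqrt M\le1/100$.

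A \emph{message} is an index $l$ or an extra symbol $\star$. Give each message an independent \emph{label}, uniform on $(0,1]$. On $\mathcal E$, and given $r$, the fields and the labels, define a distribution as follows. The treatment is $A\in\mathbb Z_D$ and the covariate is $X=(X_1,X_2)\in\mathbb Z_D\times[0,1]$. With $t=a+x_1$,
\[
\Pr(A=a,\,X_1=x_1)=\frac{\chi(G(t))}{\kappa D^2},\qquad Y\in\{\pm1\},\qquad \mu=\Gamma(t)+\rho\lambda(G(t)).
\]
Independently, $X_2$ equals the label of each message with probability $q/n$, and equals $0$ otherwise. By \eqref{eq:counts}, the message probabilities sum to less than $1$. Potential outcomes are drawn independently of $A$ given $X$, with mean $\mu$.

Both $A$ and $X_1$ are uniform. Hence $w=\kappa(1+G(t))\le2$, and Assumptions~\ref{a:ign}--\ref{a:bdd} hold. Also $\theta$ is the average of $\mu$ over cells, so
\begin{equation}\label{eq:theta}
|\theta-\bar\lambda\rho|\le2/n .
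\end{equation}

\subsection{The learners}

The messages of a learner are $\star$ and the indices in the blocks of its type. A weight learner of type $i$ has the default output $F^0=\bar\kappa(1+G_{x_i-x_0})$. An outcome learner of type $j$ has the default output $F^0=G_{y_j-y_0}$. In both cases
\[
F^0=f+\sum_lH_l,
\]
where $f$ is the target and the sum is over the messages of the learner. With $s,s'$ the amplitudes of the block of $l$, the terms are
\begin{align*}
\text{weights:}\quad &H_l=\bar\kappa\epsilon s\,G_{u_l}, & H_\star&=(\bar\kappa-\kappa)(1+G);\\
\text{outcome:}\quad &H_l=\epsilon s'G_{u'_l}, & H_\star&=-\rho\lambda(G).
\end{align*}
On $\mathcal E$, $\|H_l\|_\infty$ is at most $\tau$ times the amplitude, and $\|H_\star\|_\infty\le\tau\Delta_0$.

Fix a triple of size $m$, variance bound $v^2$ and type $(\beta,\sigma,\delta)$, on either side. Put $c_l=1$ for indices in blocks of kind (b). Put $c_l=\sigma/(\beta+\sigma)$ for the other messages, of which there are at most $M+1$. By the choice of amplitudes and \eqref{eq:delta0},
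\[
\|c_lH_l\|_\infty\le\tau\sigma,\qquad \|(1-c_l)H_l\|_\infty\le\tau\beta .
\]
Let $L$ be the number of messages of the learner. By \eqref{eq:counts}, $L\sigma^2\le(M+1)\delta^2$ and $mLq/n\le1$. In a random training set, each of these messages is the first of them to appear with probability
\[
\pi_0=\frac{1-(1-Lq/n)^m}L\ \ge\ \frac{qm}{2n}.
\]

The learner scans the values of $X_2$ in its training set. If none is the label of one of its messages, it returns $F^0$. If the first such label is that of $l$, it returns $F^0-c_lH_l/\pi_0$.

The mean fit is $f+\sum_l(1-c_l)H_l$, so the bias is at most $(M+1)\tau\beta\le\beta$. The variance is at most
\[
\frac{L\tau^2\sigma^2}{\pi_0}\le\frac{2(M+1)\tau^2}q\cdot\frac{n\delta^2}m\le v^2 .
\]
Finally, $\|F^0\|_\infty\le1.4$ and $\tau\sigma/\pi_0\le2\tau/q=1/50$, so all outputs lie in $[-B,B]$. On $\mathcal E$ we have therefore defined an instance in the sense of Definition~\ref{def:minimax}.

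\subsection{What an estimator can learn}

Let $S$ be the set of messages carried by the $n$ observed units. Call $S$ \emph{good} if $\star\notin S$ and at least half of each block lies outside $S$. Each message is in $S$ with probability at most $q$. By Markov's inequality, $S$ is good with probability at least $1-q-2qM^2\ge0.99$. The set $S$ is independent of $r$ and of the fields.

Consider an auxiliary experiment that reveals three things.
\begin{enumerate}
\item[(i)] The messages of the $n$ units, and their labels.
\item[(ii)] The fields, on all cells, of the vectors $x_i-x_0$ and $y_j-y_0$, and of $u_l$ and $u'_l$ for $l\in S$.
\item[(iii)] The results of $4n$ trials. A trial draws and reveals a uniform cell $t$, and accepts it with probability $\chi(G(t))/2\ge0.4$. If it accepts, it draws $Y\in\{\pm1\}$ with mean $\mu(t)$ clipped to $[-1,1]$.
\end{enumerate}

This experiment can simulate any black-box estimator. On $\mathcal E$, the first $n$ accepted trials give the data: draw $X_1$ uniformly, set $A=t-X_1$, and attach the labels from (i). There are enough acceptances with probability $1-o(1)$.

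Answer each call to a learner by treating every value of $X_2$ other than an observed label as $0$. If $\star\notin S$, these answers are functions of (i) and (ii). The simulated run is independent of the labels of messages outside $S$, and it submits finitely many values of $X_2$. So almost surely it never submits such a label, and its answers are those of the true learners.

Thus, when $S$ is good and outside an event of probability $o(1)$, the simulated and true estimates coincide.

\subsection{A shift that cannot be detected}

Fix (i), with $S$ good. Define a vector $h$ as follows. Put $h_l=0$ for $l\in S$. In a block with $k$ indices, of which $k_0\ge k/2$ lie outside $S$, put $h_l=\sqrt k/(10Mk_0)$ at those $k_0$ indices. Then $|h|^2\le1/50$. By \eqref{eq:rho}, replacing $r$ by $r+h$ increases \emph{every} $\rho_{ij}$ by the same amount,
\[
\omega=\frac{\epsilon^2\Delta_0}{10M}.
\]

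Suppose that $r$ and $r+h$ both have coordinates in $[-1,1]$. We claim that the laws of (ii) and (iii) under these two parameters differ by $o(1)$ in total variation.

Let $O$ be the vector of fields in (ii), evaluated at one cell. At that cell, $(O,G,\Gamma)$ is a centered Gaussian vector. Apart from $\Cov(G,\Gamma)=\rho$, its covariances depend on $r$ only through
\[
(r_l)_{l\in S},\qquad \rho_{ij}-\rho_{i0}-\rho_{0j}+\rho_{00},\qquad \rho_{00}-\rho_{0j},\qquad \rho_{00}-\rho_{i0}.
\]
None of these changes under the shift. So the law of $(O,G)$ is unchanged, and so is the law of $(O,\Gamma)$. It follows that the functions $\E[\chi(G)\mid O]$, $\E[\chi'(G)\mid O]$ and $\E[\Gamma\mid O]$ are unchanged, as is the number
\[
\rho-\Cov(G,\Gamma\mid O)=\Cov\big(\E[G\mid O],\,\E[\Gamma\mid O]\big).
\]
Now $\chi(G)\mu=\chi(G)\Gamma-\rho\chi'(G)$, and $\chi$ is Lipschitz. Gaussian integration by parts, conditionally on $O$, gives
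\[
\E[\chi(G)\mu\mid O]=\E[\Gamma\mid O]\,\E[\chi(G)\mid O]-\{\rho-\Cov(G,\Gamma\mid O)\}\,\E[\chi'(G)\mid O].
\]
So this function is unchanged too.

The $4n$ trial cells are distinct except with probability at most $8n^2/D=o(1)$. Given (ii) and distinct cells, the trials are independent. Without clipping, the probabilities of their three possible results would be
\[
1-\tfrac12\E[\chi(G)\mid O]\qquad\text{and}\qquad\tfrac14\E[\chi(G)\mid O]\pm\tfrac14\E[\chi(G)\mu\mid O],
\]
which are the same under $r$ and $r+h$. Clipping contributes at most $Cn\,\E(|\mu|-1)_+=o(1)$ in total, because $\Gamma$ has standard deviation at most $1/(100\sqrt{\log n})$. This proves the claim.

Let $\Pi$ be the prior density of $r$. Its Fisher information matrix for location is $\pi^2I$. So $\Pi$ and its translate by $h$ differ by at most $\pi|h|/2<0.23$ in total variation. For any estimator $\hat\rho$ in the auxiliary experiment, the claim gives
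\[
\Pr\nolimits_r(|\hat\rho-\rho|\ge\omega/2)+\Pr\nolimits_{r+h}(|\hat\rho-\rho|\ge\omega/2)\ge1-o(1).
\]
Integrate against $\min\{\Pi(r),\Pi(r+h)\}$. Under the prior, and given (i) with $S$ good, we find that $|\hat\rho-\rho|\ge\omega/2$ with probability at least $0.38$.

Apply this to $\hat\rho=\hat\theta/\bar\lambda$, where $\hat\theta$ is the simulated black-box estimator. Since $\Delta_0\ge cn^{-1/2}$, we have $n\omega\to\infty$. By \eqref{eq:theta}, with probability at least $1/3$ the event $\mathcal E$ holds and the true estimator satisfies $|\hat\theta-\theta|\ge\omega/5$. Hence some instance has mean squared error at least $\omega^2/75$. Finally,
\[
\omega\ \ge\ \frac{c\,\Delta_0}{M^5\log n}\ \ge\ \frac{c\,\Delta^*}{(\log n)^{16}},
\]
which completes the proof. \qed

\end{document}
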